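# Counting near-minimum cuts in hypergraphs with edge-dependent vertex weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cut is $\alpha$-minimum if its weight is at most $\alpha$ times the minimum. For fixed $\alpha\ge1$, a connected graph on $n$ vertices has $O(n^{\lfloor 2\alpha\rfloor})$ such cuts, whereas one large all-or-nothing hyperedge has exponentially many. We ask what happens when splitting a hyperedge costs a multiple of $g(x)$, where $g$ is a fixed concave function and $x$ is the fraction of the edge-dependent vertex weights (EDVWs) on one side. Hyperedge sizes and weights are unrestricted. For every symmetric $g$ and every integer $k\ge2$, we prove that the worst-case number of $\alpha$-minimum cuts of a connected hypergraph is $O(n^{k-1})$ when $\alpha$ is below
$$\min\Big\{\frac k2,\ \liminf_{x\to0^+}\frac{g(kx)}{g(x)}\Big\},$$
and $\Omega(n^k)$ when $\alpha$ is above it. For example, the count is $\Theta(n^{\lfloor\max\{2\alpha,\alpha^{1/p}\}\rfloor})$ for $g(x)=\min\{x,1-x\}^p$ with $0<p\le1$. We also determine the thresholds for asymmetric $g$, provided that $g(1-x)/g(x)$ has a limit at zero.

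## 1 Introduction

A connected *graph* has few cuts that are close to minimum. For fixed $\alpha\ge1$, random contraction shows that $O(n^{2\alpha})$ cuts are within a factor $\alpha$ of the optimum (Karger and Stein 1996). Tree packing gives the tight bound $O(n^{\lfloor2\alpha\rfloor})$ (Karger 2000). These bounds underlie work on sparsification, network reliability and network design.

For *hypergraphs*, the answer depends on the penalty for splitting a hyperedge. Under the all-or-nothing penalty, the count remains polynomial when hyperedges have bounded size (Kogan and Krauthgamer 2015). Without that restriction, a single hyperedge containing every vertex makes all cuts minimum.

Other splitting functions distinguish small splits from large ones (Li and Milenkovic 2017; Veldt et al. 2022). Zhu and Segarra (2022) let the penalty be a concave function of the total edge-dependent vertex weight on one side. This separates the shape of the penalty from the size and weights of the hyperedge. Their class contains both the clique penalty, which gives a graph, and the all-or-nothing penalty.

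This raises a question: *which concave shapes keep the number of near-minimum cuts polynomial, and with what exponent?* Zhu and Segarra reduce all these hypergraphs to graphs, but the reduction does not answer the question. It produces directed graphs with auxiliary vertices, to which the counting bounds do not apply.

**Contributions.** Normalize the EDVWs of each hyperedge to sum to one, and let all hyperedges use multiples of one symmetric concave function $g$. We prove that the worst-case count passes from $O(n^{k-1})$ to $\Omega(n^k)$ at
$$\alpha_k=\min\{k/2,\ \phi_g(k)\},\qquad \phi_g(k)=\liminf_{x\to0^+}g(kx)/g(x).$$
The first term comes from a graph and the second from a single hyperedge. Thus no arrangement of overlapping hyperedges, with any sizes and weights, has a smaller threshold than the better of these two examples.

It follows that the count is polynomial for every fixed $\alpha$ if $\phi_g(2)>1$, and exponential for every $\alpha>1$ otherwise. If $g$ is asymmetric and $g(1-x)/g(x)$ has a limit at zero, the term $k/2$ becomes $k/(1+\tau_g)$, where $\tau_g$ measures the asymmetry (Theorem 3.8). The upper bound also allows different functions on different hyperedges, subject to two uniform inequalities (Theorem 3.7).

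**Paper outline.** Section 2 gives notation and earlier results. Section 3.1 defines the thresholds and gives the lower-bound constructions. Sections 3.2–3.4 develop the tools for the upper bound, and Section 3.5 proves the main theorems. Section 4 evaluates the exponent for common splitting functions, and Section 5 lists open questions.

## 2 Preliminaries and related work

### 2.1 Graph cuts and spanning trees

Let $V$ be a set of $n\ge2$ vertices. A *cut* is a nonempty proper subset $S\subset V$. A *tree* means any spanning tree of the complete graph on $V$, identified with its edge set. We write $I_T(S)$ for the set of edges of $T$ with exactly one end in $S$. This set determines $S$ up to complementation.

Karger (2000) obtains from a tree packing a random tree $T$ such that each $\alpha$-minimum cut of a graph has $|I_T(S)|\le\lfloor2\alpha\rfloor$ with constant probability. Cong and Xu (2026) show that only $O(n^{\lceil2\alpha\rceil-1})$ cuts of a graph have weight strictly below $\alpha$ times the minimum. Beideman et al. (2022) give another proof of a polynomial bound using terminal cuts.

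We follow Karger in encoding cuts by trees, but we find the trees by local exchanges. Our accounting integrates over the partitions produced by Kruskal's algorithm, and is related to the bridge lemma of Byrka et al. (2013).

### 2.2 Hypergraph cuts

A hypergraph $(V,E)$ with splitting functions $w_e$ has cut function and minimum cut weight
$$\mathrm{cut}(S)=\sum_{e\in E}w_e(S),\qquad \lambda=\min_{\emptyset\ne S\subsetneq V}\mathrm{cut}(S),$$
where $w_e(S)$ depends only on $S\cap e$. We consider only connected hypergraphs, meaning $\lambda>0$. A cut is *$\alpha$-minimum* if $\mathrm{cut}(S)\le\alpha\lambda$.

For all-or-nothing hyperedges of size at most $r$ and half-integer $\alpha$, Kogan and Krauthgamer (2015) prove the bound $O(2^{\alpha r}n^{2\alpha})$. Chandrasekaran et al. (2026) obtain bounds of this type through polymatroids. For unrestricted sizes, the minimum cuts give only $O(n^2)$ distinct sets of split hyperedges (Chekuri and Xu 2016; Ghaffari et al. 2017), but this does not bound the number of vertex sets. Kenneth and Krauthgamer (2023) study the related problem of sparsifying hypergraphs with submodular splitting functions.

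## 3 Near-minimum cuts with EDVWs

### 3.1 Profiles and their thresholds

We use the EDVWs of Chitra and Raphael (2019) and the splitting functions of Zhu and Segarra (2022), in normalized form.

**Definition 1 (Profile).** A *profile* is a concave function $g:[0,1]\to\mathbb R_{\ge0}$, not identically zero, with $g(0)=g(1)=0$. Each hyperedge $e$ has a weight $\kappa(e)>0$, a profile $g_e$, and positive EDVWs $\gamma_e(v)$, $v\in e$, that sum to one. Its splitting function is
$$w_e(S)=\kappa(e)\,g_e(\gamma_e(S)),\qquad \gamma_e(S)=\sum_{v\in S\cap e}\gamma_e(v).$$
We denote by $N_g(n,\alpha)$ the largest number of $\alpha$-minimum cuts in a connected $n$-vertex hypergraph whose hyperedges all have profile $g$.

**Definition 2 (Thresholds).** For a profile $g$ and an integer $k\ge1$, set
$$\tau_g=\sup_{0<x<1}\frac{g(1-x)}{g(x)},\qquad \phi_g(k)=\liminf_{x\to0^+}\frac{g(kx)}{g(x)},\qquad \alpha_k(g)=\min\Big\{\frac{k}{1+\tau_g},\ \phi_g(k)\Big\}.$$

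The parameter $\tau_g\in[1,\infty]$ is analogous to the imbalance of a directed graph (Ene et al. 2016). It equals one when $g$ is symmetric.

Write $\bar g(x)=g(1-x)$. Define $m(x)=\min\{g(x),\bar g(x)\}$ for $x\le1/2$, and $m(x)=g(1/2)$ for $x\ge1/2$. The function $m$ is concave and nondecreasing.

**Lemma 3.1 (Two constructions).** *Let $\alpha\ge1$, $k\ge1$ and $n\ge k+2$.*

*(i) If $\tau=\bar g(x)/g(x)$ satisfies $\tau\ge1$ and $\alpha\ge k/(1+\tau)$ for some $x\in(0,1)$, then $N_g(n,\alpha)\ge(1+\lfloor (n-2)/k\rfloor)^k$.*

*(ii) If $g(kx)\le\alpha m(x)$ for some $0<x\le1/(2n)$, then $N_g(n,\alpha)\ge\binom{n-1}{k}$.*

*Proof.* (i) Join two vertices $u,u'$ by $k$ paths, sharing the other vertices among the paths as evenly as possible. Make each path edge a hyperedge of weight $1/g(x)$, with EDVW $x$ on the end that comes first from $u$. Splitting this hyperedge costs $1$ if that end is in $S$, and $\tau$ otherwise.

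A cut separating $u$ from $u'$ costs at least $k$. Any other cut crosses some path in both directions and costs at least $1+\tau$. Hence $\alpha\lambda\ge k$. Choosing a nonempty proper initial segment of each path gives a cut of weight $k$.

(ii) Take one hyperedge $V$ of weight one, with $n-1$ *light* vertices of EDVW $x$. Then $\lambda\ge m(x)$, and any $k$ light vertices form a cut of weight $g(kx)$. ∎

### 3.2 Properties of the profiles

We now prepare the upper bound. Fix an integer $k\ge2$ and real numbers $\alpha\ge1$, $\theta\ge2$ and $0<\xi\le1/4$ with $\theta\alpha<k$. Through Theorem 3.7, we assume that every hyperedge satisfies
$$g_e(x)+\bar g_e(x)\le\theta\,m_e(x)\quad\text{for }0\le x\le1/2,\tag{A}$$
$$k\,g_e(x/k)\le\theta\,m_e(x)\quad\text{for }0\le x\le\xi.\tag{B}$$
These conditions exclude the two constructions above. A *constant* may depend only on $k,\alpha,\theta,\xi$.

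Both conditions are invariant under scaling, so we absorb $\kappa(e)$ into $g_e$ and assume $\lambda=1$. Divide the $\alpha$-minimum cuts according to whether they contain a fixed vertex, and let $\mathcal F$ be the larger class. For every tree $T$, the map $I_T$ is injective on $\mathcal F$.

Let $M_e(S)$ be the side of $S$ with smaller $\gamma_e$-weight, breaking ties arbitrarily. Put $x_e(S)=\gamma_e(M_e(S))$. By (A),
$$m_e(x_e(S))\le w_e(S)\le\theta\,m_e(x_e(S)).\tag{1}$$
We omit the subscript $e$ when the hyperedge is fixed.

A *ramp* is a continuous, concave, nondecreasing function on $[0,1]$ that vanishes at zero and is constant on $[1/2,1]$. Ramps and profiles are subadditive. Define
$$h(x)=\sup_{a\le\min\{x,1/2\}}g(a),\qquad \bar h(x)=\sup_{a\le\min\{x,1/2\}}\bar g(a).$$

**Lemma 3.2 (Properties of the ramps).** *The functions $m,h,\bar h$ are ramps with the following properties.*

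*(i) $h(x)+\bar h(x)\le\theta m(x)$ for all $x\in[0,1]$.*

*(ii) $k\,h(x/k)\le\theta m(x)$ for $x\le\xi$.*

*(iii) For each $\delta>0$ there is $K_\delta\ge1$, depending only on $\delta,k,\theta,\xi$, such that $m(x/K)\le\delta m(x)$ for all $K\ge K_\delta$ and $x\in[0,1]$.*

*Proof.* Condition (B) gives $m(x/k)\le(\theta/k)m(x)$ for $x\le\xi$. If $K\ge k^j/\xi$, iteration gives
$$m(x/K)\le(\theta/k)^jm(k^jx/K)\le(\theta/k)^jm(x).$$
Since $\theta<k$, this proves (iii) and the continuity of $m$ at zero. By (A), $g$ and $\bar g$ are continuous there too. The function $h$ agrees with $g$ up to the smaller of $1/2$ and a maximizer of $g$, and is constant afterwards. So $h$ is a ramp, and likewise $\bar h$.

Property (ii) follows from (B) and the monotonicity of $m$.

For (i), we may assume $x\le1/2$. One of $g,\bar g$ is nondecreasing on $[0,1/2]$. As (A) treats them alike, suppose it is $\bar g$, so that $\bar h(x)=\bar g(x)$. If $h(x)=g(x)$, apply (A). Otherwise $g$ decreases on $[x,1]$, so $m(x)=\bar g(x)$. Condition (A) gives $g\le(\theta-1)\bar g$, and hence $h(x)\le(\theta-1)\bar h(x)=(\theta-1)m(x)$. ∎

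The next lemma combines the decomposition of a concave function into truncations (see Stobbe and Krause 2010) with systematic sampling (Madow 1949). A family of sets is *laminar* if any two members are disjoint or nested.

**Lemma 3.3 (Sampling a hyperedge).** *Let $f$ be a ramp, $\gamma$ a probability vector on $V$, and $\mathcal L$ a laminar family. There is a measure $\pi$ of total mass $f(1)$ on the nonempty sets $U\subseteq V$ such that*
$$\pi(U\cap A\ne\emptyset)=f(\gamma(A))\quad\text{for }A\in\mathcal L,\tag{2}$$
$$\sum_U\pi(U)\min\{|U\cap X|,j\}\le j\,f(\gamma(X)/j)\quad\text{for }X\subseteq V,\ j\ge1.\tag{3}$$

*Proof.* Write $f(x)=\int\min\{x/\beta,1\}\,\nu(d\beta)$, where $\nu(d\beta)=-\beta\,df'(\beta)$ is a measure on $(0,1/2]$ of mass $f(1)$. Order $V$ so that every member of $\mathcal L$ is consecutive. In this order, divide $[0,1)$ into intervals of lengths $\gamma(v)$.

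Given $\beta$, let $U$ consist of the vertices whose intervals meet a uniformly shifted grid of spacing $\beta$. A member $A$ of $\mathcal L$ is hit with probability $\min\{\gamma(A)/\beta,1\}$. Also $\mathbb E|U\cap X|\le\gamma(X)/\beta$, so
$$\mathbb E\min\{|U\cap X|,j\}\le j\min\{\gamma(X)/(j\beta),1\}.$$
Integrating against $\nu$ proves both claims. ∎

### 3.3 A tree with few crossing edges

We first find a tree that encodes half of the cuts with a constant number of edges each.

**Lemma 3.4.** *There are a constant $K^*$ and a tree $T$ such that at least half of the cuts $S\in\mathcal F$ have $|I_T(S)|\le K^*$.*

*Proof.* Choose $S$ uniformly from $\mathcal F$, and let $\rho(u,v)$ be the probability that it separates $u$ from $v$. Let $T$ be a minimum spanning tree for the lengths $\rho$, and put $K=|I_T(S)|\ge1$.

For $t>0$, let $\mathcal P_t$ be the partition obtained by deleting the tree edges of length at least $t$. Vertices in different parts are at distance at least $t$, and
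$$\mathbb EK=\rho(T)=\int_0^\infty(|\mathcal P_t|-1)\,dt.$$

For every hyperedge and every partition $\mathcal P$,
$$\sum_{A\in\mathcal P}m(x(A))\le2\Big(\sum_{A\in\mathcal P}m(\gamma(A))-m(1)\Big).\tag{4}$$
If all parts have weight at most $1/2$, this follows from $m(a)\ge2a\,m(1)$ for $a\le1/2$. If a part $A_0$ is heavier, it follows from $m(\gamma(A_0))=m(1)$ and $m(x(A_0))\le\sum_{A\ne A_0}m(\gamma(A))$.

Apply Lemma 3.3 to $m_e$, $\gamma_e$ and the parts of all the $\mathcal P_t$, obtaining $\pi_e$. Let $n_t(U)$ be the number of parts of $\mathcal P_t$ that meet $U$. Every part other than $V$ has cut weight at least one. Hence (1), (2) and (4) give
$$|\mathcal P_t|-1\le2\theta\sum_e\sum_U\pi_e(U)\,(n_t(U)-1).\tag{5}$$

Fix a closed walk that traverses each edge of $T$ twice. Let $Q_U$ be the path through $U$ in order of first appearance on this walk. At least $n_t(U)-1$ of its edges have length at least $t$, so
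$$\int_0^\infty(n_t(U)-1)\,dt\le\rho(Q_U).$$
The cut $S$ crosses $Q_U$ at most $2K$ times. It also crosses $Q_U$ at most $2|U\cap M_e(S)|$ times.

Integrate (5), and then use (3), Lemma 3.2(iii) and (1):
$$\mathbb EK\le4\theta\,\mathbb E\sum_eK\,m_e(x_e(S)/K)\le4\theta\,\mathbb E\big[(\delta K+K_\delta)\,\mathrm{cut}(S)\big]\le4k(\delta\,\mathbb EK+K_\delta).$$
With $\delta=1/(8k)$ we get $\mathbb EK\le8kK_\delta$. Markov's inequality finishes the proof. ∎

### 3.4 Exchanging tree edges

Lemma 3.4 already gives a polynomial bound. To reach the right exponent, we examine trees that exchanges can no longer improve.

Let $\mu,\mu'$ be probability distributions on $\mathcal F$. Call a tree $T$ *$\eta$-stable* for $(\mu,\mu')$ if every tree $T'$ satisfies
$$\mu\big(I_{T'}(S)\subsetneq I_T(S)\big)\le\eta\,\mu'\big(I_{T'}(S)\not\subseteq I_T(S)\big).\tag{6}$$
Suppose that each $S$ in the support of $\mu$ has a set $J=J(S)\subseteq I_T(S)$ of at most $k$ *marked* edges. Define
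$$\ell_i=\mu(i\in J),\qquad R_t=\{i\in T:\ell_i\ge t\}\quad(t>0).$$
Fix a constant $\epsilon\in(0,1/4]$ with $(1-2\epsilon)^3k>\theta\alpha$.

When considering one hyperedge, root $T$ at a $\gamma$-weighted centroid $c$. The set $B_i$ of vertices below an edge $i$ then has $\gamma(B_i)\le1/2$. For a ramp $f$ and $R\subseteq T$, put
$$r_f(R)=\sum_A f(\gamma(A)),$$
where $A$ ranges over the components of $T-R$ that avoid $c$. By subadditivity, $r_f$ is nondecreasing in $R$. For a vector $z$, we write $z(X)=\sum_{i\in X}z_i$.

**Lemma 3.5 (Charging a hyperedge to the tree).** *Let $T$ be $\eta$-stable. Fix a hyperedge, a ramp $f$ and a set $Z\subseteq T$. There are a nonnegative vector $z$ supported on $Z$ and a nonnegative function $\Delta$ on the support of $\mu$ such that:*

*(i) $\sum_i\ell_iz_i=\int_0^\infty r_f(Z\cap R_t)\,dt$.*

*(ii) $z_i\le f(\gamma(B_i))$ for every $i$, and $z(X)\le|X|f(1/|X|)$ for every nonempty $X\subseteq T$.*

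*(iii) If $S$ is in the support of $\mu$ and $x(S)\le1/2-\epsilon$, then*
$$z_i\le f(x(S))+\Delta(S)\ \text{ for }i\in J(S),\qquad z(J(S))\le kf(x(S)/k)+\Delta(S).$$

*(iv) $\mathbb E_\mu\Delta\le k2^{k+1}\epsilon^{-1}\eta\;\mathbb E_{\mu'}f(x(S))$.*

*Proof.* Apply Lemma 3.3 to the components of all the forests $T-(Z\cap R_t)$. Given a sample $U$, delete the edges of $Z$ in a fixed order of nonincreasing $\ell_i$. Put an edge in $D=D(U)$ if both pieces created by its deletion meet $U\cup\{c\}$. Define
$$z_i=\pi(i\in D(U)).$$
Exactly $|D\cap R_t|$ components of $T-(Z\cap R_t)$ meet $U$ and avoid $c$. By (2), $z(R_t)=r_f(Z\cap R_t)$, and integration gives (i).

If we delete only the edges of $D$, in the same order, the pieces can only be larger. So every component of $T-D$ meets $U\cup\{c\}$. For each $i\in D$, choose $v_i\in U$ in the component of $T-D$ directly below $i$. These vertices are distinct and $v_i\in B_i$. Thus (ii) follows from (3).

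Now let $x(S)\le1/2-\epsilon$ and write $M=M(S)$. Call $U$ *excessive* for $S$ if $|D\cap J(S)|>|U\cap M|$. Set
$$\Delta(S)=k\,\pi(U\text{ is excessive for }S),$$
and set $\Delta=0$ on the other cuts. Suppose that $X\subseteq J(S)$ and $|X|\le j$. A sample that is not excessive has $|D\cap X|\le\min\{|U\cap M|,j\}$. Hence (3) gives $z(X)\le jf(x(S)/j)+\Delta(S)$, which proves (iii).

For (iv), we construct a random tree from $U$. Draw a vertex $u$ from $\gamma$. Form $D'$ by keeping each $i\in D$ with $u\notin B_i$ independently with probability $1/2$, and let
$$T'=(T\setminus D')\cup\{uv_i:i\in D'\}.$$
In $T-D'$, the vertex $u$ lies in the root component and $v_i$ lies in the component directly below $i$. Therefore $T'$ is a tree.

Suppose that $U$ is excessive for $S$. Then $|U\cap M|\le k-1$, and some $i\in D\cap J(S)$ has $v_i\notin M$. With probability at least $\epsilon$, we have $u\notin M\cup B_i$. Given such a $u$, with probability at least $2^{-k}$ the set $D'$ contains $i$ and no $j$ with $v_j\in M$. In that event no new edge crosses $S$, and the crossing edge $i$ has been removed. So $I_{T'}(S)\subsetneq I_T(S)$.

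On the other hand, an arbitrary cut $S$ can gain a crossing edge only if $u\in M(S)$ or $U$ meets $M(S)$. By (3) and concavity, these outcomes have total measure at most
$$f(1)x(S)+f(x(S))\le2f(x(S)).$$
Integrating (6) over $U$, $u$ and $D'$ gives
$$\epsilon2^{-k}k^{-1}\,\mathbb E_\mu\Delta\le2\eta\,\mathbb E_{\mu'}f(x(S)),$$
which is (iv). ∎

The next lemma is the central step. Every component of $T-R_t$ is a cut when $R_t\ne\emptyset$, so the hyperedges must supply a total weight of about $k$ over all $t$. A hyperedge can serve the two sides of one marked edge, which is controlled by (A). It can also serve many light pieces, which is controlled by (B). We show that it rarely does both if no marked edge predicts another.

**Lemma 3.6.** *There is a constant $\eta\in(0,1)$ with the following property. If $T$ is $\eta$-stable and every cut in the support of $\mu$ has exactly $k$ marked edges, then*
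$$\sum_{j\in T}\max_{i\ne j}\mu(i,j\in J)>\eta^2.$$

*Proof.* Suppose the sum is at most $\eta^2$. Unmark, in all cuts, every edge $j$ with $\max_{i\ne j}\mu(i,j\in J)>\eta\,\mu(j\in J)$. The expected number of marks removed is at most $\eta$. With $J$, $\ell$ and $R_t$ now referring to the remaining marks,
$$\sum_i\ell_i\ge k-\eta,\qquad \mu(i,j\in J)\le\eta\,\ell_j\quad(i\ne j).\tag{7}$$

Put $L=2/\epsilon$. Call a component of $T-R_t$ *sparse* if between $1$ and $L$ edges of $R_t$ are incident with it. There are at least $(1-\epsilon)|R_t|$ sparse components, each of cut weight at least one. Consequently the quantities
$$\Lambda_e=\int_0^\infty\sum_{A\text{ sparse}}w_e(A)\,dt\qquad\text{satisfy}\qquad\sum_e\Lambda_e\ge(1-\epsilon)(k-\eta).\tag{8}$$
We now fix a hyperedge and bound $\Lambda_e$ in three steps.

*(i) Charging the components.* The components avoiding $c$ contribute at most $r_h(R_t)$ to the integrand. Let $\partial_t$ be the set of edges of $R_t$ incident with the root component, and put $b_i=\bar h(\gamma(B_i))$. The complement of the root component is the disjoint union of the sets $B_i$, $i\in\partial_t$. By subadditivity of $\bar g$, the penalty of that component is at most
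$$\sigma(t)=\sum_{i\in\partial_t}b_i.$$

Consider the times at which the root component is sparse and $\sigma(t)>0$. Put such a time in class $q\in\mathbb Z$ if $(1+\epsilon)^{q-1}<\sigma(t)\le(1+\epsilon)^q$. Each nonempty class has a largest time $t_q$, because $R_t$ is a left-continuous step function that is eventually empty. Define
$$Z_q=\{i\in\partial_{t_q}:b_i\ge\epsilon\sigma(t_q)/L\},\qquad Z=\bigcup_qZ_q.$$
For $t$ in class $q$ we have $Z_q\subseteq R_t$, so
$$r_{\bar h}(Z\cap R_t)\ge r_{\bar h}(Z_q)=\sum_{i\in Z_q}b_i\ge(1-\epsilon)\sigma(t_q)\ge(1-2\epsilon)\sigma(t).\tag{9}$$
Moreover, with $C_1=2L/\epsilon^2$,
$$\sum_{i\in Z:\ b_i\le s}b_i\le C_1s\qquad(s\ge0).\tag{10}$$
Indeed, each edge in this sum belongs to some $Z_q$ with $\sigma(t_q)\le Ls/\epsilon$. Such a set contributes at most $\sigma(t_q)\le(1+\epsilon)^q$, and we sum a geometric series.

Apply Lemma 3.5 with the ramp $h$ and the edge set $T$ to obtain $z$. Apply it with $\bar h$ and $Z$ to obtain $z'$. Let $\Delta$ be the sum of the two error functions, and put
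$$y=z+z',\qquad Y=\sum_i\ell_iy_i=\mathbb E_\mu\,y(J).$$
Lemma 3.5(i) and (9) give
$$(1-2\epsilon)\Lambda_e\le Y.\tag{11}$$

*(ii) The charge on one cut.* Fix $S$ in the support of $\mu$. Write $x=x(S)$ and
$$P=\frac{\theta\,w(S)}{1-2\epsilon}+\Delta(S).$$
We claim that
$$y_i\le P\ \text{ for }i\in J,\qquad\text{and}\qquad z(J)\le P\ \text{ if }x\le\xi.\tag{12}$$
For $x\le1/2-\epsilon$, both claims follow from Lemma 3.5(iii), Lemma 3.2 and (1). For larger $x$, only the first claim applies, and Lemmas 3.5(ii) and 3.2(i) give
$$y_i\le\theta m(1/2)\le\theta m(x)/(2x)\le P.$$

Let $X=\{i:y_i>\xi m(1)/k\}$. If $X$ is nonempty, the same two lemmas give
$$\xi m(1)/k<y(X)/|X|\le\theta m(1/|X|).$$
By Lemma 3.2(iii), $|X|$ is bounded by a constant. Define
$$\Sigma_1=\sum_{i\in J\cap Z}\ \sum_{j\in J\setminus\{i\}}\min\{b_i,y_j\},\qquad \Sigma_2=\sum_{i\in J\cap X}\ \sum_{j\in J\setminus\{i\}}y_j.$$
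We show that
$$y(J)\le P+k\Sigma_1+\Sigma_2.\tag{13}$$

First suppose that $x>\xi$. If $J\cap X=\emptyset$, then $y(J)\le\xi m(1)\le m(x)\le P$. If some $i$ lies in $J\cap X$, then $y(J)\le y_i+\Sigma_2\le P+\Sigma_2$.

Next suppose that $x\le\xi$. If $J\cap Z=\emptyset$, then $y(J)=z(J)\le P$. Otherwise choose $i\in J\cap Z$ with the largest $b_i$, so that $z'(J)\le kb_i$. If some $j\in J\setminus\{i\}$ has $y_j\ge b_i$, then $b_i\le\Sigma_1$ and $y(J)\le z(J)+k\Sigma_1$. If no such $j$ exists, then $y(J)\le y_i+\Sigma_1$. In both cases (12) gives (13).

*(iii) Averaging the errors.* By (7), $\mathbb E_\mu\Sigma_2\le\eta|X|Y$.

Each $i\in Z\cap R_t$ has $b_i=r_{\bar h}(\{i\})\le r_{\bar h}(Z\cap R_t)$. Thus (10) gives
$$\sum_{i\in Z}\ell_ib_i=\int_0^\infty\sum_{i\in Z\cap R_t}b_i\,dt\le C_1\int_0^\infty r_{\bar h}(Z\cap R_t)\,dt\le C_1Y.$$
Since $|J|\le k$, the pairs with $y_j\le\sqrt\eta\,b_i$ contribute at most $k\sqrt\eta\,C_1Y$ to $\mathbb E_\mu\Sigma_1$. By (7) and (10), the other pairs contribute at most
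$$\sum_j\eta\,\ell_j\sum_{i\in Z:\ b_i\le y_j/\sqrt\eta}b_i\le\sqrt\eta\,C_1Y.$$

Take expectations in (13), and bound $\mathbb E_\mu\Delta$ using Lemma 3.5(iv), Lemma 3.2(i) and (1). For a constant $C_2$ independent of $\eta$,
$$(1-C_2\sqrt\eta)\,Y\le\frac{\theta}{1-2\epsilon}\,\mathbb E_\mu w_e+C_2\eta\,\mathbb E_{\mu'}w_e.$$
Assume $C_2\sqrt\eta<1$ and sum over all hyperedges. Both distributions are supported on cuts of weight at most $\alpha$, so (8) and (11) yield
$$(1-C_2\sqrt\eta)(1-2\epsilon)^2(k-\eta)\le\frac{\theta\alpha}{1-2\epsilon}+C_2\eta\alpha.$$
Because $(1-2\epsilon)^3k>\theta\alpha$, this is false for a sufficiently small constant $\eta$. ∎

### 3.5 The counting theorems

We can now lower the number of crossing edges one at a time.

**Theorem 3.7.** *Let $k\ge2$ be an integer, and let $\alpha\ge1$, $\theta\ge2$ and $0<\xi\le1/4$ satisfy $\theta\alpha<k$. A connected $n$-vertex hypergraph whose profiles all satisfy (A) and (B) has at most $Cn^{k-1}$ $\alpha$-minimum cuts, where $C$ depends only on $k,\alpha,\theta,\xi$.*

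*Proof.* Let $F_K$ be the maximum, over all trees $T$, of the number of $S\in\mathcal F$ with $|I_T(S)|\le K$. We have $F_0=0$, and $|\mathcal F|\le2F_{\lceil K^*\rceil}$ by Lemma 3.4. It therefore suffices to prove, for $1\le K\le\lceil K^*\rceil$, that
$$F_K=O(n^{k-1}+F_{K-1}).\tag{14}$$
Let $T_0$ attain $F_K$, and let $\mathcal A$ consist of the cuts in $\mathcal F$ that cross exactly $K$ of its edges. Then $F_K\le|\mathcal A|+F_{K-1}$, and we may assume $\mathcal A\ne\emptyset$. Take $\eta$ from Lemma 3.6.

We record which edges predict others in a directed graph $\Pi$. Its nodes are the edges of $T_0$, and initially it has no arcs. In each round, let $\mathcal A'$ consist of the $S\in\mathcal A$ for which $I_{T_0}(S)$ contains $k$ nodes with no arcs between them. Choose such a set as $J(S)$. Stop if $|\mathcal A'|<|\mathcal A|/2$, or if
$$\sum_j\max_{i\ne j}\big|\{S\in\mathcal A':i,j\in J(S)\}\big|\le\eta^2|\mathcal A'|/2.\tag{15}$$
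Otherwise add an arc from each $j$ to a maximizing $i$, and begin a new round.

Count the pairs consisting of a cut $S\in\mathcal A$ and an arc with both ends in $I_{T_0}(S)$. Each round that adds arcs increases this count by more than $\eta^2|\mathcal A|/4$, and the count never exceeds $K^2|\mathcal A|$. So the process stops with all out-degrees at most $\omega=4K^2/\eta^2$. There are two cases.

(i) Suppose that $|\mathcal A'|<|\mathcal A|/2$. For $S\in\mathcal A\setminus\mathcal A'$, consider the subgraph of $\Pi$ induced by $I_{T_0}(S)$. Choose one node from each strongly connected component that has no incoming arc. No arcs join the chosen nodes, so there are at most $k-1$ of them.

All of $I_{T_0}(S)$ is reachable from these nodes within $K$ steps. At most $k(\omega+1)^K$ nodes of $\Pi$ are reachable in this way. Since $I_{T_0}$ is injective,
$$|\mathcal A|/2\le|\mathcal A\setminus\mathcal A'|\le2^{k(\omega+1)^K}n^{k-1}.$$

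(ii) Suppose that $|\mathcal A'|\ge|\mathcal A|/2$ and (15) holds. Put $W=1+2/\eta$. Given a tree $T$, assign each $S\in\mathcal A'$ a score: $W$ if $|I_T(S)|<K$, one if $I_T(S)=I_{T_0}(S)$, and zero otherwise. Choose $T$ with maximum total score $\Phi$. Comparison with $T_0$ gives $\Phi\ge|\mathcal A'|$. Let $\mathcal B$ be the set of cuts with score one.

We claim that $|\mathcal B|<\Phi/2$. Otherwise, let $\mu$ be uniform on $\mathcal B$ and let $\mu'$ be proportional to the scores. Consider replacing $T$ by any tree $T'$. A cut with $I_{T'}(S)\subseteq I_T(S)$ loses no score, and a cut of $\mathcal B$ with strict inclusion gains $W-1$. Maximality of $\Phi$ therefore gives
$$(W-1)\,|\mathcal B|\;\mu\big(I_{T'}(S)\subsetneq I_T(S)\big)\le\Phi\;\mu'\big(I_{T'}(S)\not\subseteq I_T(S)\big).$$
Thus $T$ is $\eta$-stable. For $S\in\mathcal B$ we have $J(S)\subseteq I_T(S)$. Since $|\mathcal B|\ge|\mathcal A'|/2$, inequality (15) contradicts Lemma 3.6. This proves the claim.

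It follows that $WF_{K-1}\ge\Phi-|\mathcal B|>\Phi/2\ge|\mathcal A|/4$. Hence (14) holds in both cases. ∎

For a single profile, this upper bound meets the constructions of Lemma 3.1.

**Theorem 3.8.** *Let $g$ be a profile for which $\lim_{x\to0^+}g(1-x)/g(x)$ exists in $[0,\infty]$, as it does whenever $g$ is symmetric. Fix an integer $k\ge2$ and a real number $\alpha\ge1$.*

*(i) If $\alpha<\alpha_k(g)$, then $N_g(n,\alpha)=O(n^{k-1})$.*

*(ii) If $\alpha>\alpha_k(g)$, then $N_g(n,\alpha)=\Omega(n^k)$.*

*In particular, $N_g(n,\alpha)=\Theta(n^k)$ when $\alpha_k(g)<\alpha<\alpha_{k+1}(g)$. The implied constants depend on $g$, $k$ and $\alpha$.*

*Proof.* If $\tau_g=\infty$, then (i) is vacuous and (ii) follows from Lemma 3.1(i).

Otherwise the limit is positive and finite. Replacing $g$ by $\bar g$ then preserves $\phi_g$ and $\tau_g$. It also preserves $N_g$, by complementing cuts. We may therefore assume that the limit is at least one, so that $m(x)/g(x)\to1$ as $x\to0^+$.

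For (i), choose $\theta$ with
$$\max\{1+\tau_g,\ k/\phi_g(k)\}<\theta<k/\alpha.$$
Condition (A) follows from the definition of $\tau_g$. Since $\limsup_{x\to0^+}kg(x/k)/m(x)=k/\phi_g(k)$, condition (B) holds for some $\xi$. Theorem 3.7 applies.

For (ii), use Lemma 3.1(i) if $\alpha>k/(1+\tau_g)$. Otherwise $\alpha>\phi_g(k)$, so $g(kx)\le\alpha m(x)$ for arbitrarily small $x$, and Lemma 3.1(ii) applies. ∎

**Corollary 3.9.** *Let $g$ be as in Theorem 3.8. If $\tau_g<\infty$ and $\phi_g(2)>1$, then $N_g(n,\alpha)$ is polynomially bounded for every fixed $\alpha$. Otherwise $N_g(n,\alpha)\ge2^{n-2}$ for all $\alpha>1$ and $n\ge3$.*

*Proof.* We have $\phi_g(2^j)\ge\phi_g(2)^j$, so in the first case the thresholds are unbounded. If $\tau_g=\infty$, use Lemma 3.1(i) with $k=n-2$.

In the remaining case $\tau_g<\infty$ and $\phi_g(2)\le1$, and we may again assume $m(x)/g(x)\to1$. Concavity gives
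$$g(jx)\le g(x)+(j-1)\big(g(2x)-g(x)\big)\qquad(1\le j<n,\ x\le1/(2n)).$$
Hence some small $x$ satisfies $g(jx)\le\alpha m(x)$ for all these $j$. In the second construction of Lemma 3.1, every nonempty set of light vertices is then $\alpha$-minimum. ∎

## 4 Examples

Table 1 evaluates the exponent for several profiles. Its first four rows are the splitting functions studied by Zhu and Segarra (2022). In the third row the cap is a fixed fraction of the total EDVW, as in their experiments.

**Table 1.** Exponents $d$ with $N_g(n,\alpha)=\Theta(n^d)$, for fixed $\alpha\ge1$, $a,b>0$ and $0<p\le1$.

| Profile $g(x)$ | $\tau_g$ | $\phi_g(k)$ | $d$ |
|---|---|---|---|
| $x(1-x)$ | $1$ | $k$ | $\lfloor2\alpha\rfloor$ |
| $\min\{x,1-x\}$ | $1$ | $k$ | $\lfloor2\alpha\rfloor$ |
| $\min\{x,1-x,b\}$ | $1$ | $k$ | $\lfloor2\alpha\rfloor$ |
| $\min\{ax,b(1-x)\}$ | $\max\{a/b,b/a\}$ | $k$ | $\lfloor(1+\tau_g)\alpha\rfloor$ |
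| $-x\ln x-(1-x)\ln(1-x)$ | $1$ | $k$ | $\lfloor2\alpha\rfloor$ |
| $\min\{x,1-x\}^p$ or $(x(1-x))^p$ | $1$ | $k^p$ | $\lfloor\max\{2\alpha,\alpha^{1/p}\}\rfloor$ |

The entries also hold when $\alpha$ equals a threshold. In every row the supremum defining $\tau_g$ is attained, and in the last row $g(kx)\le k^pg(x)$ for small $x$. Lemma 3.1 therefore applies at equality.

The first row is Karger's theorem. The second can also be deduced from it by splitting off the auxiliary vertices of the star gadgets. The last row shows the second regime. The square-root profile has the same exponent as graphs for $\alpha<\sqrt5$, but at $\alpha=3$ it allows $\Theta(n^9)$ cuts where graphs allow $\Theta(n^6)$.

Continuity alone does not give a polynomial bound. The continuous symmetric profile $1/(2-\ln\min\{x,1-x\})$ has $\phi_g(2)=1$, and the profile $-x\ln x$ has $\tau_g=\infty$. Both allow exponentially many $\alpha$-minimum cuts for every $\alpha>1$.

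Under the hypotheses of Theorem 3.7, all $\alpha$-minimum cuts can be listed with $O(n^k)$ hypergraph minimum $s$-$t$ cut computations, by the branching method of Vazirani and Yannakakis (1992). First find $\lambda$ with $2(n-1)$ computations. Then assign the vertices to sides in a fixed order. Once both sides are nonempty, discard a partial assignment if its best completion costs more than $\alpha\lambda$. This test is one $s$-$t$ cut problem with the same profiles, because merging vertices just adds their EDVWs. Only $O(n)$ partial assignments are one-sided, and every other surviving assignment extends to a listed cut.

## 5 Conclusion

For every symmetric concave profile, we determined the thresholds at which the number of near-minimum cuts changes its exponent. They depend only on the growth of the profile at zero, and each is given by a graph or by a single hyperedge. The result extends to asymmetric profiles whose ratio $g(1-x)/g(x)$ has a limit at zero. Three questions remain:

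(i) For a general profile, we have not determined the order of growth exactly at a threshold. We have also not extended the strict-inequality bound of Cong and Xu (2026).

(ii) The exact thresholds are open when $g(1-x)/g(x)$ has no limit at zero, although Theorem 3.7 does not require one.

(iii) Our constants are very large. Applications to sampling and reliability would need good bounds on their dependence on $\alpha$.
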